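# Sharp Bounds on Limit Cycles in Block-Iterative Image Reconstruction, and the Effect of Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—**On inconsistent data, BI-SMART and BI-EMML are observed to approach a cycle of $N$ images, one for each subset. We show that the Kullback–Leibler spread of any such cycle is at most $\Delta/(1-\cos(\pi/N))$, where $\Delta$ is the minimum of $KL(Px,y)$ with the rows weighted as in the algorithm. This holds for every nonnegative matrix for BI-EMML, ordered subset EMML and MART, and the constant is optimal for each $N\ge2$. For general BI-SMART it holds with $N+8$ in place of $N$. If inconsistency is measured by $KL(y,Px)$, the optimal factor for BI-EMML has order $N^3$ instead of $N^2$. We then identify the criterion behind Byrne's feedback method and give a sufficient condition for its convergence. For zero-one systems with dependent rows, feedback of limit cycles fails to converge for almost all data. A modified feedback for BI-SMART converges for every system, at a linear rate per restart that depends only on $N$.**

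## I. Introduction

A discrete reconstruction problem consists of a nonnegative $I$ by $J$ matrix $P$ and data $y>0$, from which we seek an image $x\ge0$ with $Px$ close to $y$. Closeness is measured by

$$KL(a,b)=\sum_i a_i\log(a_i/b_i)+b_i-a_i .$$

The EMML algorithm [2] minimizes $KL(y,Px)$, and SMART [3], [4] minimizes $KL(Px,y)$. Byrne [1] gave versions of both, BI-EMML and BI-SMART, that visit $N$ subsets of the data in turn. They include the ordered subset method of Hudson and Larkin [5] and the MART of Gordon *et al.* [6]; see also [7]. Both converge to a solution when a nonnegative solution exists.

With noisy data there is usually no solution, and one sees a limit cycle of $N$ images. Besides asking whether such a cycle is always reached, [1] leaves three questions.

1. How does the size of the cycle depend on the inconsistency of the data?
2. How should a single image be obtained from the cycle?
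3. What criterion is optimized by "feedback," in which the projections of the cycle replace the data and the algorithm is restarted?

For the additive algorithm ART, cycles exist [8] and shrink to a weighted least squares solution under strong underrelaxation [9]. For ordered subsets, cycles can be suppressed by relaxation [10] or avoided by stopping rules [11]. Cycles of projections onto three or more convex sets have no variational characterization [12]. Byrne returned to feedback in [13]; its basic monotonicity, and its convergence when the rows are independent, should be credited to that work. We know of no earlier sharp bound on the size of a cycle of the multiplicative algorithms.

Section III answers the first question, with constants that do not involve the matrix, its dimensions or the starting vector. It also shows that the geometric mean of a BI-SMART cycle minimizes the weighted $KL(Px,y)$ up to a factor depending only on $N$.

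Section IV shows that feedback minimizes this distance minus a linear term, which for BI-SMART rewards the pixels that were driven to zero. The convergence of feedback, asserted without restriction in [1], holds for a large class of systems of any rank but fails for zero-one systems with dependent rows. Section V removes both the linear term and the failure.

We do not prove that limit cycles always exist. Theorems 1a), 3 and 5 do not need them.

## II. The BI-SMART and BI-EMML Steps

Assume that $P$ has no zero row or column. Partition the rows into $S^1,\dots,S^N$, and let $\sum^n$ and $KL_n$ denote sums over $S^n$. Divide the equations in $S^n$ by a number $m_n\ge\max_j\sum^nP_{ij}$; equality is used in [1]. Call the resulting matrix $A$, and continue to write $y$ for the data. Then $s_{nj}=\sum^nA_{ij}\le1$. No other normalization is needed. We say that pixel $j$ *meets* row $i$ if $A_{ij}>0$.

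The *inconsistency* is

$$\Delta=\min_{x\ge0}KL(Ax,y).$$

Fix a starting vector $z^0>0$, and let $\hat x$ be the minimizer for which $KL(x,z^0)$ is least. If the $m_n$ are equal and the columns of $P$ sum to one, $\hat x$ is the SMART limit [4].

We write $|a|=\sum a_i$ and $H(a,b)=\sum(\sqrt{a_i}-\sqrt{b_i})^2$, and recall that $H\le KL$. Functions of vectors act entrywise.

Consider a step from $z>0$ that uses $S^n$. For $i\in S^n$ put $q_i=(Az)_i$ and $u_i=\log(y_i/q_i)$. For each pixel define the average

$$M_j\,\phi(u)=\sum\nolimits^nA_{ij}\phi(u_i)+(1-s_{nj})\phi(0).$$

The next iterate is $z_j^+=\lambda_jz_j$, where

$$\lambda_j=\exp(M_ju)\quad\text{(BI-SMART)},\qquad \lambda_j=M_je^u\quad\text{(BI-EMML)}.\tag{1}$$

A *sweep* consists of the steps $n=1,\dots,N$.

We call the system *binary* if every entry of $A$ is zero or one. The two algorithms then coincide. Iterative proportional fitting and MART with a zero-one matrix are examples.

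To each step we attach the quantities

$$\delta=\sum_jz_j(M_je^u-\lambda_j),\qquad \gamma_j=\log\lambda_j-M_ju,\qquad W=\delta+\sum\nolimits^n(\sqrt{y_i}-\sqrt{q_i})^2 .$$

All are nonnegative. For BI-SMART $\gamma=0$, and for BI-EMML $\delta=0$. If $\phi(0)=0$, then $\sum_jz_jM_j\phi(u)=\sum^nq_i\phi(u_i)$. Hence

$$\delta=\sum\nolimits^n(y_i-q_i)+|z|-|z^+|,\qquad W=2\sum\nolimits^n(y_i-\sqrt{y_iq_i})+|z|-|z^+|.\tag{2}$$

The first identity below is the one that underlies the convergence proofs for consistent data.

*Lemma 1:* For every $x\ge0$,

$$KL(x,z)-KL(x,z^+)=KL_n(Ax,q)-KL_n(Ax,y)+\delta+\langle\gamma,x\rangle,\tag{3}$$

$$W\le2KL_n(Ax,y)+KL(x,z)-KL(x,z^+).\tag{4}$$

For BI-SMART we also have

$$KL_n(Ax,y)\le KL(x,z^+)+\delta.\tag{5}$$

*Proof:* By (2), both sides of (3) equal $\langle x,\log\lambda\rangle+|z|-|z^+|$. Inequality (4) follows from (3) and

$$KL(w,q)+KL(w,y)=2KL(w,\sqrt{qy})+H(q,y).$$

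The log-sum inequality and $s_{nj}\le1$ give $KL_n(Ax,Az)\le KL(x,z)$. With $\gamma=0$ in (3), this yields (5). ∎

*Lemma 2:* For BI-EMML, $W\ge H(z,z^+)$. The same holds for BI-SMART if no pixel meets two rows of the subset. For general BI-SMART, $W\ge\sum_j\kappa\big(\sqrt{z_j},\sqrt{z_j^+}\big)$, where

$$\kappa(a,b)=\begin{cases}(a-b)^2,&b\ge a/2,\\ a^2/2-b^2,&b<a/2.\end{cases}$$

In all cases $W\ge H(z,z^+)/2$.

*Proof:* Let $\psi(v)=e^v-e^{v/2}$. By (2),

$$W=\sum_jz_j\big(2M_j\psi(u)+1-\lambda_j\big).$$

The $j$th term is at least $z_j(\sqrt{\lambda_j}-1)^2$ whenever

$$M_j\psi(u)\ge\lambda_j-\sqrt{\lambda_j}.\tag{6}$$

For BI-EMML, (6) is Jensen's inequality for the convex function $r-\sqrt r$. For BI-SMART with a single row meeting $j$, it reads $p\psi(v)\ge\psi(pv)$ with $0\le p\le1$. This is true because

$$p\psi(v)-\psi(pv)=p\int_{1/2}^1v(e^{sv}-e^{spv})\,ds\ge0 .$$

In general, $\psi$ has its minimum $-1/4$ at $v_0=-\log4$ and is convex to the right of $v_0$. Thus $\psi(\max(v,v_0))$ is a convex minorant of $\psi$, and Jensen's inequality gives (6) when $\lambda_j\ge1/4$. When $\lambda_j<1/4$ we use $\psi\ge-1/4$. Finally, for $b<a/2$ we have $\kappa(a,b)-(a-b)^2/2=b(a-3b/2)\ge0$. ∎

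Let $q^k\in\mathbb R^I$ collect the predictions $q_i$ made during sweep $k$. Let $\delta_k,\gamma^k,W_k$ be the totals over that sweep, and let $\bar q^K$ be the geometric mean of $q^1,\dots,q^K$. Summing (3) gives

$$KL(Ax,\bar q^K)+\frac1K\sum_{k=1}^K\big[KL(\bar q^K,q^k)+\delta_k+\langle\gamma^k,x\rangle\big]\le KL(Ax,y)+\frac{KL(x,z^0)}K .\tag{7}$$

Taking $x=\mathbf 1$ shows that the $\bar q^K$ stay in a compact set of positive vectors. We call any cluster point $y'$ of this sequence *pseudodata* for the run.

The run has the *limit cycle* $c^1,\dots,c^N=c^0$ if $z^{kN+n}\to c^n$ for each $n$. In that case:

- We have $y_i'=(Ac^{n-1})_i$ for $i\in S^n$, which is the definition of pseudodata in [1].
- The multipliers (1) have positive limits $\lambda_{nj}$, so the $c^n$ have a common support.
- We have $\prod_n\lambda_{nj}\le1$ for every $j$, with equality on that support.
- By (2) and (7), $\delta_k$ tends to the *lost count* $L=|y|-|y'|$, and $0\le L\le\Delta$.

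## III. The Size of a Limit Cycle

Let $\bar x$ be the geometric mean of $c^1,\dots,c^N$. We measure how distinct these vectors are by their *spread*

$$V=\min_{x\ge0}\sum_nKL(x,c^n)=\sum_nKL(\bar x,c^n)=\sum_n|c^n|-N|\bar x| .$$

Let $V_k$ be the spread of the $N$ iterates produced in sweep $k$. Put

$$C_N=\frac1{1-\cos(\pi/N)} .$$

Then $C_N\sim2N^2/\pi^2$, and $C_N\le N^2/4$ for $N\ge2$.

*Theorem 1:* Let $N\ge2$.

a) Every run of either algorithm satisfies

$$\frac1K\sum_{k=1}^KV_k\le N^2\Big(2\Delta+\frac{KL(\hat x,z^0)}K\Big).$$

b) Every limit cycle of BI-EMML satisfies

$$V\le C_N\Delta .$$

So does every limit cycle of BI-SMART if no pixel meets two rows of one subset, as in MART. For arbitrary BI-SMART, $V\le C_{N+8}\Delta$.

c) Every limit cycle of BI-SMART satisfies

$$\Delta\le KL(A\bar x,y)\le V+L\le(C_{N+8}+1)\Delta .$$

d) For binary systems, $\Delta\le V\le C_N\Delta$. Neither constant can be improved for any $N$, even with balanced subsets (all $s_{nj}=1$) and a constant starting vector.

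The proof uses the following inequality of Wirtinger type. Its ingredient (8) is Lenhard's inequality [14]. A continuous relative, with the harmonic mean, is due to Exner *et al.* [15]; see also [16].

*Lemma 3:* Let $M\ge2$ and $f_1,\dots,f_M=f_0\ge0$, and let $G$ be the geometric mean of the $f_n^2$. Then

$$\sum f_n^2-MG\le\frac{C_M}2\sum(f_n-f_{n-1})^2 .$$

*Proof:* By continuity we may assume that all $f_n>0$. If $\theta_1+\dots+\theta_M=\pi$, then

$$\sum f_nf_{n-1}\cos\theta_n\le\cos(\pi/M)\sum f_n^2 .\tag{8}$$

To see this, put $g_n=f_ne^{\mathrm i(\theta_1+\dots+\theta_n)}$, so that $g_M=-g_0$. The left side is $\operatorname{Re}\sum g_n\bar g_{n-1}$. The shift on such sequences is unitary, and its eigenvalues are the $M$th roots of $-1$.

Now choose $\theta_n\in(0,\pi]$ with $\sin(\theta_n/2)=\tau/\sqrt{f_nf_{n-1}}$. As $\tau$ increases from $0$ to $\min\sqrt{f_nf_{n-1}}$, the sum of the angles increases from $0$ to at least $\pi$. Fix $\tau$ so that the sum is $\pi$. Concavity of $\log\sin$ gives $\tau/\sqrt G\le\sin(\pi/2M)$. Therefore

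$$\sum f_nf_{n-1}(1-\cos\theta_n)=2M\tau^2\le MG\big(1-\cos(\pi/M)\big).$$

Add this to (8) and rearrange. ∎

*Proof of Theorem 1:* Summing (4) with $x=\hat x$ gives

$$\sum_{k=1}^KW_k\le2K\Delta+KL(\hat x,z^0).\tag{9}$$

a) List the iterates of sweep $k$ forward and then backward. This gives a closed sequence of length $2N$ and spread $2V_k$. Apply Lemma 3 to the square roots of each pixel's values, and then apply Lemma 2. We obtain

$$V_k\le C_{2N}W_k\le N^2W_k .\tag{10}$$

Now use (9).

b) In the first two cases, (9) and Lemma 2 give $\sum_nH(c^{n-1},c^n)\le2\Delta$, and Lemma 3 finishes the proof.

For general BI-SMART, $\kappa$ is continuous, so its sum over all steps and pixels of the cycle is at most $2\Delta$. Fix a pixel $j$ and put $f_n=(c^n_j)^{1/2}$. If no step has $f_n<f_{n-1}/2$, Lemma 3 applies as before.

Otherwise, cut the cycle at every such step. At a cut we have $\kappa(a,b)\ge a^2/6+b^2/3$. The sum of $\kappa$ for this pixel is therefore at least the sum, over the resulting paths $h_1,\dots,h_p$, of

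$$h_1^2/3+\sum_{l=2}^p(h_l-h_{l-1})^2+h_p^2/6 .$$

This is the sum of squared increments of a closed sequence of length $p+8$. That sequence rises from zero to $h_1$ in three equal steps, follows the path, and returns to zero in six equal steps. Its geometric mean is zero, so Lemma 3 bounds $\sum h_l^2$ by $C_{N+8}/2$ times the displayed quantity. The pixel contributes at most $\sum f_n^2$ to $V$, and b) follows.

c) Sum (5) over a sweep, with $x$ the geometric mean of its iterates, and pass to the limit. Then use b) and $L\le\Delta$.

d) Here $L=0$, so the inequalities follow from b) and c). A system with one pixel has $V=\Delta$. This settles the lower constant, and also the upper one for $N=2$.

For $N\ge3$ put $\sigma_n=\sin(\pi n/N)$, and give every subset two rows. There are three kinds of pixels:

- One pixel meets all first rows.
- A large number of identical pixels meet all second rows.
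- For each distinct set $T=\{n,N+1-n\}$ with $2\le n\le N-1$, one pixel meets the first rows of the subsets in $T$ and the second rows of the others.

The first rows have data $f_n^2$, where $f_n=\theta^n\sigma_n$ for $n<N$, $f_N=\eta>0$, and $0<\theta<1$. Every second row has the datum $B$.

Start from a constant vector. If there are enough identical pixels, the $T$-pixels are as small as we wish after the first step. While they are small, the other pixels fit the current subset up to a comparably small error. A sweep therefore multiplies pixel $T$ by nearly

$$\prod_{n\in T}f_n^2/f_{n-1}^2=\theta^{2|T|}<1 .$$

So the $T$-pixels tend to zero, and there is a limit cycle in which the first pixel takes the values $f_n^2$. As $\theta\to1$ and $\eta\to0$, its spread tends to $\sum\sigma_n^2$.

To bound $\Delta$, give the first pixel the value zero, the identical pixels the total $B$, and pixel $T$ the value $w_n=\sigma_n\sigma_{n-1}$ for $n\in T$. The second rows contribute $O(1/B)$ to $KL(Ax,y)$. The contribution of the first rows tends to

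$$\sum_{n=2}^{N-1}w_n\log\frac{\sigma_{n-1}}{\sigma_n}+\sum\sigma_n^2-\sum\sigma_n\sigma_{n-1}.$$

The first sum vanishes by the symmetry $n\mapsto N+1-n$. The rest equals $(1-\cos(\pi/N))\sum\sigma_n^2$. Thus $V/\Delta$ comes arbitrarily close to $C_N$. Deleting the second rows and the identical pixels, and starting from a small constant vector, gives the same conclusion for MART. ∎

The order $N^2$ also appears in a familiar continuous setting. Take $N\ge3$ equally spaced views over a full turn, visited in angular order. Suppose that an error in the center of rotation makes each view a unit Gaussian centered at $\epsilon$. A step maps a unit Gaussian image to a translate of itself, projecting its center onto a tangent of the circle of radius $\epsilon$. The centers approach a regular polygon of radius $\epsilon/\sin(\pi/N)\approx N\epsilon/\pi$.

For BI-EMML one may prefer to measure inconsistency by the likelihood, that is, by $D=\min_{x\ge0}KL(y,Ax)$. The asymmetry of $KL$ then changes the exponent.

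*Theorem 2:* For $N\ge2$, every limit cycle of BI-EMML satisfies $V\le\frac92NC_ND$. For every even $N\ge4$ there is a system with a limit cycle for which $D\le3$ and $V\ge N^3/4800$.

*Proof:* Let $\phi(r)=2-2r^{-1/2}$ for $r\ge N^{-2}$, and continue $\phi$ along its tangent for smaller $r$. It is concave and increasing, with $-3N<\phi<2$. Put $\xi_i=\phi(y_i/y_i')$. By Jensen's inequality,

$$(A^T\xi)_j\le\sum_n\phi(\lambda_{nj}).$$

The right side is at most zero. Indeed, if all $\lambda_{nj}\ge N^{-2}$, we use $\phi(\lambda)\le\log\lambda$ and $\prod_n\lambda_{nj}\le1$. Otherwise one term is below $2-2N$ and each of the others is below $2$.

Since $|y|=|y'|$, comparison of $\phi$ with $2-2r^{-1/2}$ gives

$$\sum y_i\xi_i\ge H(y,y'),\qquad \sum y_i\xi_i^2\le4H(y,y').$$

For every $v>0$ we have $KL(y,w)\ge\sum y_i\log v_i-\sum w_i(v_i-1)$. Take $w=Ax$ and $v=1+\xi/6N$, and use $\log(1+a)\ge a-a^2$ for $a\ge-1/2$. This gives

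$$D\ge\Big(\frac1{6N}-\frac1{9N^2}\Big)H(y,y')\ge\frac{H(y,y')}{9N}.$$

Lemmas 2 and 3 give $V\le C_NH(y,y')/2$, which proves the bound.

For the example, give each subset three rows, and let pixel $l$ have the entry $1$ in every $l$th row, for $l=1,2,3$. The data in subset $n$ are as follows.

- Row 1 has $a_n=N^2(2+\cos(2\pi n/N))/200$.
- Row 2 has $1$ for odd $n$ and $2$ for even $n$.
- Row 3 has $\eta^2$ for $n=1$ and $\eta$ otherwise, where $0<\eta<2^{-N/2}$.

Pixel 4 has the entry $1$ in row 2 of the even subsets and in row 3 of subset 1. Pixel 5 has the entry $\tau a_n$ in row 1 of every subset, and $\tau$ in row 2 of the odd subsets.

When pixels 4 and 5 vanish, the first three pixels follow the data. Along this cycle, the sweep multiplier of pixel 4 is $2^{N/2}\eta<1$. That of pixel 5 is

$$1+\tau\Big(\sum_n\frac{(a_n-a_{n-1})^2}{a_{n-1}}-\frac N4\Big)+O(\tau^2).$$

The sum is at most $4\pi^2N/200<N/4$. Hence, for small $\tau>0$, the cycle is the limit of runs that start with pixels 4 and 5 small.

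The image $(0,0,\eta,2,1/\tau)$ fits all rows but one, so $D\le KL(\eta^2,2+\eta)\le3$. Pixel 1 alone gives

$$V\ge\sum_n(\sqrt{a_n}-\sqrt{\bar x_1})^2\ge\frac{\sum_n(a_n-\bar x_1)^2}{4\max a_n}\ge\frac{N^3}{4800}.\qquad∎$$

## IV. The Feedback Method

Put $y^0=y$, and let $y^{t+1}$ be pseudodata for the run with data $y^t$, always started from $z^0$. When the runs have limit cycles, this is the method of [1].

Given $u\in\mathbb R^I$, call pixel $j$ *flat* for $u$ if the following holds in each subset $S^n$: the values $u_i$ on the rows meeting $j$ are all equal, and they are zero if $s_{nj}<1$. This is the condition for equality in $\exp(M_ju)\le M_je^u$ for every subset.

Call $u$ *lossless* if $A^Tu=0$ and

- for BI-SMART, the flat pixels together meet every row;
- for BI-EMML, every pixel is flat.

*Theorem 3:*

a) For either algorithm, the vectors $b^t=A^T\log(y^t/y)$ increase to a finite limit $b\ge0$. For every cluster point $p$ of $\{y^t\}$, the function $KL(Ax,p)$ differs by a constant from

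$$KL(Ax,y)-\langle b,x\rangle.\tag{11}$$

b) If zero is the only lossless vector, then for all data $y^t$ converges to a consistent vector $y^\infty$. The nonnegative solutions of $Ax=y^\infty$ are exactly the nonnegative minimizers of (11).

c) Let $w=Ax^*$ with $x^*>0$. For BI-SMART and all $y$ close enough to $w$, every run has a strictly positive limit cycle and $b=0$.

*Proof:* a) By (7), $KL(Ax,y^{t+1})\le KL(Ax,y^t)$ for all $x\ge0$. Direct expansion gives

$$KL(Ax,y^t)=KL(Ax,y)-\langle b^t,x\rangle-|y|+|y^t|.\tag{12}$$

Taking $x=0$ shows that $|y^t|$ is nonincreasing. Letting one entry of $x$ tend to infinity shows that $b^t$ is nondecreasing. Taking $x=\mathbf 1$ shows that the $y^t$ lie in a compact set of positive vectors. So $b^t$ converges, and (12) proves a).

b) The decrement $KL(A\mathbf 1,y^t)-KL(A\mathbf 1,y^{t+1})$ tends to zero. In run $t$, use (7) with $x=\mathbf 1$ and a large $K$ for which $\bar q^K$ is close to $y^{t+1}$. We can then select one sweep from each run so that $q^k-y^{t+1}$, $\delta_k$ and $\gamma^k$ all tend to zero as $t\to\infty$.

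Pass to a subsequence on which $y^t\to p$ and $y^{t+1}\to p'$. The multipliers in the selected sweeps have positive limits. The iterates in these sweeps are bounded, because every pixel enters some prediction, so we may assume that they converge too. Their limits have a common support, which meets every row because $p'>0$.

The vector $u=\log(p/p')$ satisfies $A^Tu=\lim(b^t-b^{t+1})=0$. For BI-SMART, $\delta_k\to0$ makes every pixel in the support flat. For BI-EMML, $\gamma^k\to0$ makes every pixel flat. Thus $u$ is lossless, and so $u=0$.

All the limiting multipliers are therefore one, and $p=Az$ for the common limit $z$ of the iterates. Now $KL(p,y^t)$ is nonincreasing and tends to zero on a subsequence, so $y^t\to p$. The last assertion follows from a).

c) With data $w$, the run converges to a solution $x$ [1]. It is positive, since $KL(x^*,z^m)$ is nonincreasing by (3). The logarithms of the iterates lie in $\log z^0+\operatorname{range}A^T$.

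In logarithmic coordinates, the derivative of step $n$ at $x$ is the identity minus

$$B_n=A_n^T\operatorname{diag}(A_nx)^{-1}A_n\operatorname{diag}(x),$$

where $A_n$ consists of the rows in $S^n$. In the inner product weighted by $x$, the matrix $B_n$ is self-adjoint, and its spectrum lies in $[0,1]$ by the Cauchy–Schwarz inequality. Suppose that the product of these derivatives preserves the norm of some $v\in\operatorname{range}A^T$. Then every $B_nv=0$, so $A(xv)=0$, and hence $v=0$.

For all data near $w$, the sweep is therefore a contraction of a fixed small ball about $\log x$ in the affine space. By continuity the run enters that ball. It has a positive limit cycle, and so $A^T\log(y/y')=0$. Since $KL(w,y^t)$ is nonincreasing, the argument applies to every run. ∎

For BI-SMART,

$$\frac1K\log\frac{z_j^0}{z_j^{KN}}=\big(A^T\log(\bar q^K/y^t)\big)_j .$$

Thus $b_j$ is the sum, over all runs, of the exponential rates at which pixel $j$ decays. The criterion (11) is determined by the runs, and it rewards exactly the pixels that they extinguish at a positive rate. This accords with the positive images reported in [1]. When b) and c) both apply, there is no such reward, and $y^\infty=A\hat x$.

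The hypothesis of b) holds if the rows of $A$ are independent. It also holds, however large $I$ is, in each of the following cases.

- The matrix is positive and the $N$ vectors $(s_{nj})_j$ are independent. A lossless vector is then constant on each subset, and hence zero.
- The algorithm is BI-EMML, and every row of each $S^n$ meets a pixel with $s_{nj}<1$.
- Every $m_n$ strictly exceeds $\max_j\sum^nP_{ij}$.

For binary systems, the hypothesis says precisely that the rows are independent. It cannot be dispensed with.

*Theorem 4:* Let $A$ be binary with dependent rows, and fix $z^0$. For Lebesgue almost every $y>0$ the following is true. If all the feedback runs have limit cycles, then $\{y^t\}$ does not converge, and its inconsistency stays bounded away from zero.

By Theorem 3c), the runs do have limit cycles for an open set of data. On that set, (12) shows that feedback leaves the function $KL(Ax,y^t)$ entirely unchanged. The proof below parallels the behavior of reflections found by Motzkin and Schoenberg [17].

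*Proof:* The inconsistency $\Delta(y^t)$ is nonincreasing. By Theorem 1d) and Lemmas 2 and 3, it is at most $C_NH(y^t,y^{t+1})/2$, so it tends to zero if $y^t$ converges. It suffices to show that $\Delta(y^t)\to0$ only for a null set of data.

Suppose that $\Delta(y^t)\to0$. By Theorem 1c), the geometric means $x^t$ of the cycles satisfy $Ax^t-y^t\to0$. Any cluster point $w$ of $y^t$ is then consistent. Since $KL(w,y^t)$ is nonincreasing, $y^t\to w$.

For large $t$, the support $F$ of the cycle is one that occurs infinitely often. Finitely generated cones are closed, so $w=Ax$ for some $x\ge0$ supported in $F$. On $F$ we have $b^{t+1}=b^t$, and $|y^{t+1}|=|y^t|$ because $L=0$. By (12), $KL(w,y^t)$ is eventually constant. Hence $y^t=w$ for some $t$. In particular, some $y^t$ lies in the range of $A$, which is a null set.

It remains to show that the data whose limit cycle has pseudodata in a given null set again form a null set. Fix the support $F$, which meets every row, and let $A_F$ consist of the columns in $F$. The cycle determines

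$$\zeta=\log c^0|_F\in\log z^0|_F+\operatorname{range}A_F^T,\qquad u=\log(y/y')\in\ker A_F^T .$$

Such pairs $(\zeta,u)$ lie in an affine space of dimension $I$. Put $g^n_j(u)=\sum^nA_{ij}u_i$. Both $y'$ and $y$ are given by analytic functions on that space:

$$y_i'=\sum_{j\in F}A_{ij}\exp\Big(\zeta_j+\sum_{m<n}g_j^m(u)\Big)\quad(i\in S^n),\qquad y=y'e^u .$$

The derivative of $y'$ is nonsingular where $u=0$. To prove this, let $(h,v)$ be in its kernel. Multiply the $i$th linearized equation by $v_i$ and sum. In the inner product on $\mathbb R^F$ weighted by $e^\zeta$, and using $\sum_ng^n(v)=0$, we get

$$0=\sum_n\Big\langle g^n(v),\,h+\sum_{m<n}g^m(v)\Big\rangle=-\frac12\sum_n\|g^n(v)\|^2 .$$

The rows of one subset have disjoint, nonempty supports in $F$, so $v=0$. Then $A_F(e^\zeta h)=0$ with $h\in\operatorname{range}A_F^T$, which gives $h=0$.

The Jacobian determinant of $y'$ is analytic, and is therefore nonzero almost everywhere. So the inverse image of a null set under $y'$ is null, and its image under the smooth map $y$ is null. There are finitely many $F$. Induction on $t$ and a countable union complete the proof. ∎

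## V. A Feedback Method for Every System

We make two changes to feedback for BI-SMART. The data move only halfway to the pseudodata, and the linear term in (11) is cancelled by a correction in the spirit of Dykstra's [18].

Begin with $y^0=y$. Given $y^t$, proceed as follows.

1. Put $b^t=A^T\log(y^t/y)$.
2. Run BI-SMART from $z^0$ with data $y^t$, ending each sweep with the extra step $z^+=ze^{-b^t}$.
3. With $y'$ the pseudodata of this run, put $y^{t+1}=\sqrt{y^ty'}$.

Let $R=2(N+1)^2+2$ and $\rho=1-1/R$. Each sweep of run $t$ produces $N+1$ iterates, whose geometric mean is a candidate image. Choose a candidate $x^t$ for which $KL(Ax^t,y)$ is within $\rho^t$ of the infimum over the candidates.

*Theorem 5:* For every system, partition and starting vector, the method is well defined, and

$$KL(A\hat x,y^t)\le\Delta\rho^t,\qquad KL(Ax^t,y)-\Delta\le(R\Delta+1)\rho^t .$$

Moreover, $x^t\to\hat x$.

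*Proof:* Put $F_t(x)=KL(Ax,y^t)+\langle b^t,x\rangle$. By (12), $F_t$ differs from $KL(Ax,y)$ by a constant. It is therefore minimized at $\hat x$, with minimum

$$\Delta_t=\Delta-|y|+|y^t| .$$

Assume inductively that $b^t\ge0$. For the extra step define $\delta=W=|z|-|z^+|$, which is at least $H(z,z^+)$ because $z^+\le z$. Then (2)–(5) hold for this step, regarded as a subset with no rows and with $\langle b^t,x\rangle$ in place of $KL_n(Ax,y)$.

Consequently (7) holds with $F_t(x)$ in place of $KL(Ax,y)$. So positive pseudodata $y'$ exist, and $KL(Ax,y')\le F_t(x)$ for all $x\ge0$. Letting one entry of $x$ tend to infinity gives $A^T\log(y^t/y')\le b^t$. Hence $b^{t+1}\ge b^t/2\ge0$, which continues the induction.

Let $\bar x^k$ be the candidate from sweep $k$. By (5) and (10), applied to $N+1$ steps,

$$\Delta_t\le F_t(\bar x^k)\le V_k+\delta_k\le\tfrac12RW_k .\tag{13}$$

By (2) and the inequality of arithmetic and geometric means,

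$$\frac1K\sum_{k=1}^KW_k\le2|y^t|-2\Big|\sqrt{y^t\bar q^K}\Big|+\frac{|z^0|}K .$$

Along the subsequence defining $y'$, the right side tends to $2(\Delta_t-\Delta_{t+1})$. Averaging (13) therefore gives $\Delta_{t+1}\le\rho\Delta_t$. Since $KL(A\hat x,y^t)\le F_t(\hat x)=\Delta_t$, the first estimate follows.

As $\Delta_{t+1}\ge0$, we also have $\inf_kW_k\le2\Delta_t$. By (13), $\inf_kF_t(\bar x^k)\le R\Delta_t$. The identity $KL(Ax,y)-\Delta=F_t(x)-\Delta_t$ now gives the second estimate.

By strict convexity and coercivity, $Ax^t\to A\hat x$. Since $\log(x^t/z^0)\in\operatorname{range}A^T$, the vector $x^t$ minimizes $KL(x,z^0)$ on $\{x\ge0:Ax=Ax^t\}$. Hoffman's bound [19] states that the nonempty polyhedra $\{x\ge0:Ax=w\}$ depend on $w$ in a Lipschitz manner in the Hausdorff distance. Hence every cluster point of the bounded sequence $x^t$ minimizes $KL(x,z^0)$ on $\{x\ge0:Ax=A\hat x\}$, and so equals $\hat x$. ∎

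The rate in Theorem 5 counts restarts. As in [1], each run is carried to its limit, and no bound on the total number of sweeps is claimed.

## References

[1] C. L. Byrne, "Block-iterative methods for image reconstruction from projections," *IEEE Trans. Image Processing*, vol. 5, pp. 792–794, 1996.

[2] L. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Trans. Med. Imag.*, vol. 1, pp. 113–122, 1982.

[3] J. N. Darroch and D. Ratcliff, "Generalized iterative scaling for log-linear models," *Ann. Math. Statist.*, vol. 43, pp. 1470–1480, 1972.

[4] C. L. Byrne, "Iterative image reconstruction algorithms based on cross-entropy minimization," *IEEE Trans. Image Processing*, vol. 2, pp. 96–103, 1993; erratum and addendum, vol. 4, 1995.

[5] H. Hudson and R. Larkin, "Accelerated image reconstruction using ordered subsets of projection data," *IEEE Trans. Med. Imag.*, vol. 13, pp. 601–609, 1994.

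[6] R. Gordon, R. Bender, and G. Herman, "Algebraic reconstruction techniques (ART) for three-dimensional electron microscopy and x-ray photography," *J. Theoret. Biol.*, vol. 29, pp. 471–481, 1970.

[7] Y. Censor and J. Segman, "On block-iterative entropy maximization," *J. Inform. Optim. Sci.*, vol. 8, pp. 275–291, 1987.

[8] K. Tanabe, "Projection method for solving a singular system of linear equations and its applications," *Numer. Math.*, vol. 17, pp. 203–214, 1971.

[9] Y. Censor, P. Eggermont, and D. Gordon, "Strong underrelaxation in Kaczmarz's method for inconsistent systems," *Numer. Math.*, vol. 41, pp. 83–92, 1983.

[10] J. Browne and A. De Pierro, "A row-action alternative to the EM algorithm for maximizing likelihoods in emission tomography," *IEEE Trans. Med. Imag.*, vol. 15, pp. 687–699, 1996.

[11] M. Haltmeier, A. Leitão, and E. Resmerita, "On regularization methods of EM-Kaczmarz type," *Inverse Problems*, vol. 25, 075008, 2009.

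[12] J.-B. Baillon, P. L. Combettes, and R. Cominetti, "There is no variational characterization of the cycles in the method of periodic projections," *J. Funct. Anal.*, vol. 262, pp. 400–408, 2012.

[13] C. L. Byrne, "Convergent block-iterative algorithms for image reconstruction from inconsistent data," *IEEE Trans. Image Processing*, vol. 6, pp. 1296–1304, 1997.

[14] H.-C. Lenhard, "Verallgemeinerung und Verschärfung der Erdős–Mordellschen Ungleichung für Polygone," *Arch. Math.*, vol. 12, pp. 311–314, 1961.

[15] P. Exner, E. M. Harrell, and M. Loss, "Optimal eigenvalues for some Laplacians and Schrödinger operators depending on curvature," in *Mathematical Results in Quantum Mechanics*. Basel: Birkhäuser, 1999, pp. 47–58.

[16] J. Dolbeault, M. J. Esteban, A. Laptev, and M. Loss, "Magnetic rings," *J. Math. Phys.*, vol. 59, 051504, 2018.

[17] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities," *Canad. J. Math.*, vol. 6, pp. 393–404, 1954.

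[18] R. L. Dykstra, "An iterative procedure for obtaining I-projections onto the intersection of convex sets," *Ann. Probab.*, vol. 13, pp. 975–984, 1985.

[19] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.
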